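# Sharp spectral bounds on the fractional cut-cover of distance-regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assumpção and Coutinho showed that the fractional cut-cover number of a $k$-regular graph in an association scheme exceeds $2k/(k-\lambda_{\min})$ by a factor of at most $1/\alpha_{\rm GW}\approx1.1382$. We lower this factor for every distance-regular graph. We determine its best possible value for those that contain a triangle or a pentagon, have $c_2\ge3$, have diameter at most three, or are $Q$-polynomial. For these graphs it is $(25+5\sqrt5)/32\approx1.1306$, attained only by the pentagon, and it drops to $9/8$ once $k\ge21$. The proofs combine a new rounding bound with new bounds on the smallest eigenvalue, including $\lambda_{\min}\ge-k/2-2^{8g}$ for odd girth $g$. For arc-transitive graphs, in contrast, the factor $1/\alpha_{\rm GW}$ is optimal.

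## 1 Introduction

Let $G=(V,E)$ be a finite simple graph with at least one edge, and write $\operatorname{mc}(G)$ for the size of its largest cut. The *fractional cut-cover number* $\operatorname{fcc}(G)$ is the least total weight of a nonnegative combination of cuts that covers each edge with weight at least $1$. These two parameters have the semidefinite relaxations
$$\eta(G)=\max\Big\{\tfrac12\sum_{xy\in E}(1-M_{xy}) : M\succcurlyeq0,\ \operatorname{diag}(M)=\mathbb 1\Big\},$$
$$\eta^\circ(G)=\min\{\mu : N\succcurlyeq0,\ \operatorname{diag}(N)=\mu\mathbb 1,\ \mu-N_{xy}\ge2\text{ for all }xy\in E\}.$$
Both are accurate up to the constant $\alpha_{\rm GW}=\min_{0<\psi\le\pi/2}\frac{2\psi}{\pi\sin^2\psi}=0.87856\ldots$; see [11] and [3].

If $G$ is $k$-regular with smallest eigenvalue $\lambda$, put
$$R(G):=\operatorname{fcc}(G)\Big/\frac{2k}{k-\lambda}.$$
Assumpção and Coutinho [1, Theorems 3 and 6] proved that if $G$ is a relation of a symmetric association scheme, then
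$$\eta(G)\eta^\circ(G)=|E|,\qquad \eta^\circ(G)=\frac{2k}{k-\lambda},\qquad 1\le R(G)\le\frac1{\alpha_{\rm GW}}.\tag{1}$$
We ask how far the last constant can be lowered for distance-regular graphs. Two obstructions are the triangle, with $R=9/8$, and the pentagon, with
$$R=\beta:=\frac{25+5\sqrt5}{32}=1.13063\ldots.$$
Delorme and Poljak [8] showed that $\eta/\operatorname{mc}\le\beta$ for planar graphs. Feige and Schechtman [10] showed that in general this ratio can approach $1/\alpha_{\rm GW}$.

The upper bound in (1) comes from hyperplane rounding, which Šámal [20] and Neto and Ben-Ameur [17] applied to cut covers. Its behaviour on strongly regular graphs is studied in [12, 21]. Local improvement of the rounded cut goes back to Feige, Karpinski and Langberg [9]; see [6] for recent bounds at bounded degree. Those results concern MAXCUT and a strengthened relaxation, and do not give the sharp constants sought here.

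Hyperplane rounding already gives $R\le9/8$ when $\lambda\ge-k/2$, so the difficulty lies in smaller eigenvalues. Qiao and Koolen [19] proved that there are finitely many non-bipartite distance-regular graphs with $\lambda\le-k/2$ of each diameter $d\ge3$, and classified them for $d\le3$. Without a bound on the diameter, Qiao, Jing and Koolen [18] proved that $\lambda\ge-(1-\varepsilon(g))k$ for some $\varepsilon(g)>0$, where $g$ is the odd girth. For $g=5$ they obtained a bound of about $-0.618k$.

This paper contributes the following.

- In Section 3, we give a rounding procedure for triangle-free distance-regular graphs, with an explicit guarantee for each edge.
- In Section 4, we prove $\lambda\ge-k/2-2^{8g}$. Thus the coefficient $1-\varepsilon(g)$ of [18] becomes $1/2$, up to an additive term. For $g=5$ we prove $\lambda>-(k+3)/2$, which is within $1$ of the truth for infinitely many graphs.
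- In Section 5.1, we prove the main result, Theorem 9. It improves (1) for every distance-regular graph. It also gives the sharp bounds $R\le\beta$, and $R\le9/8$ for $k\ge21$, in the four classes named in the abstract.
- In Section 5.2, we show that no constant below $1/\alpha_{\rm GW}$ works for all arc-transitive graphs.

## 2 Distance-regular graphs

Our reference for this section is [5, Chapter 4]. Until Section 5.2, $G$ is a distance-regular graph with valency $k$, diameter $d$, distance function $\partial$ and intersection numbers $a_i,b_i,c_i$. The set of vertices at distance $i$ from $x$ is $\Gamma_i(x)$, and its size is $k_i$.

A bipartite graph has $R=1$, so we assume that $G$ is not bipartite. Its odd girth is $g=2t+1$, where $t$ is the least index with $a_t>0$. We measure the smallest eigenvalue by
$$r:=-\frac{\lambda}{k}\in(0,1),\qquad \delta:=2rk-k-1 .$$
Thus $R=\frac{1+r}{2}\operatorname{fcc}(G)$ and $\lambda=-(k+1+\delta)/2$.

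The $\lambda$-eigenspace provides unit vectors $v_x$, for $x\in V$, and numbers $w_0=1,\ w_1=r,\ \dots,\ w_d$ such that
$$\langle v_x,v_y\rangle=(-1)^{i}w_i\quad\text{if }\partial(x,y)=i,\qquad\qquad \sum_{y\sim x}v_y=-rk\,v_x .$$
All the $w_i$ are positive [5, Corollary 4.1.2].

If $xyz$ is a triangle, then $0\le\|v_x+v_y+v_z\|^2=3-6r$, so $r\le1/2$. If $G$ is triangle-free, then $w_2=(kr^2-1)/(k-1)$, and hence
$$1-w_2=\frac{k(1-r^2)}{k-1},\qquad 2w_2-(1-r)=\frac{\delta(1+r)}{k-1}.\tag{2}$$

We use two classification results, and only for the cases "$d\le3$" and "$Q$-polynomial" of Theorem 9.

- **(A)** If $d=3$, $g=7$ and $\lambda\le-k/2$, then $k\le7$. This is part of the classification in [19, Theorem 1.2].
- **(B)** A $Q$-polynomial graph with $d\ge3$ and $a_1=a_2=0$ has $a_i=0$ for all $i<d$ [16]. If it is not bipartite and $d\ge4$, then it is an odd polygon, an Odd graph or a folded cube [14, Theorem 1.1]. The last two have $\lambda=1-k$ and $\lambda=2-k$, respectively.

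## 3 Rounding and FCC

### 3.1 Hyperplanes

If a random cut contains each edge with probability at least $p$, then dividing its distribution by $p$ shows that $\operatorname{fcc}(G)\le1/p$. A random hyperplane separates the vectors of two adjacent vertices with probability $\arccos(-r)/\pi$. This gives the known bound
$$R(G)\le H(r):=\frac{\pi(1+r)}{2\arccos(-r)}.\tag{3}$$
Writing $(1+r)/2=\sin^2\phi$, we have $H=\pi\sin^2\phi/(2\phi)$, whose derivative has the sign of $2\phi-\tan\phi$. So $H$ is strictly increasing on $[0,1/2]$ and strictly decreasing on $[\cos\frac\pi5,1]$. Also
$$H(\tfrac12)=\tfrac98,\qquad H(\cos\tfrac\pi5)=\beta,\qquad H(0.9)<\tfrac98 .$$

### 3.2 Orientations

To do better, we use a random direction to orient the edges. We then place each vertex according to whether most of its edges point in or out. Let $k'$ be the least odd integer with $k'\ge k$.

**Theorem 1.** Suppose that $G$ is triangle-free and $r\ge1/2$. Define $\psi\in[\pi/4,\pi/2)$ by $\cos^2\psi=\frac{k(1-r)}{2(k-1)}$. Then
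$$\frac1{\operatorname{fcc}(G)}\ \ge\ p:=\frac{2\psi}{\pi}+\frac{\cot\psi}{2k'} .$$

*Proof.* Let $\xi$ be a standard Gaussian vector. For $x\sim y$ put $\omega_{xy}=\operatorname{sgn}\langle\xi,v_x-v_y\rangle$, and let $N_x=\sum_{y\sim x}\omega_{xy}$. Set $s_x=1$ if $N_x\ge0$, and $s_x=-1$ otherwise. Since $\omega_{yx}=-\omega_{xy}$, every edge satisfies
$$\mathbf 1[s_x\ne s_y]\ \ge\ \tfrac12(s_x\omega_{xy}+s_y\omega_{yx}).\tag{4}$$

Fix $x$. The $k$ variables $\langle\xi,v_x-v_y\rangle$ have variance $2+2r$ and pairwise covariance $1+2r+w_2$. By (2), their correlation is $\sin^2\psi$. After scaling, they are distributed as $T\sin\psi+Z_y\cos\psi$, where $T$ and the $Z_y$ are independent standard Gaussians. They are exchangeable, so $\mathbb E[s_x\omega_{xy}]=\mathbb E|N_x|/k$, and this does not depend on $x$. By (4), it suffices to show that $\mathbb E|N_x|\ge kp$.

Let $\Phi$ and $\varphi$ be the Gaussian distribution function and density. Given $T$, the number of positive $\omega_{xy}$ is binomial with parameters $k$ and $U=\Phi(T\tan\psi)$. The arcsine formula for Gaussian signs gives
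$$\mathbb E|2U-1|=\mathbb E[\omega_{xy}\operatorname{sgn}T]=2\psi/\pi.$$
For a binomial variable $B_u$ with parameters $k$ and $u$, put $D(u)=\mathbb E|2B_u-k|-k|2u-1|$. This is nonnegative by Jensen's inequality. The density of $U$ at the point $\Phi(z)$ is $\cot\psi\cdot\varphi(z\cot\psi)/\varphi(z)$, which is at least $\cot\psi$ because $\cot\psi\le1$. Therefore
$$\mathbb E|N_x|=\frac{2k\psi}{\pi}+\mathbb E D(U)\ \ge\ \frac{2k\psi}{\pi}+\cot\psi\int_0^1D(u)\,du .$$
If $u$ is uniform on $[0,1]$, then $B_u$ is uniform on $\{0,\dots,k\}$. So the integral equals $\frac1{k+1}\sum_{j=0}^k|2j-k|-\frac k2=\frac{k}{2k'}$. ∎

**Corollary 2.** Suppose that $G$ is triangle-free, $k\ge3$ and $r\ge1/2$.

1. If $\delta\le0$, or if $\delta\le1$ and $k\ge12$, then $R<9/8$.
2. If $\delta\le2$, or if $k\le11$, then $R<\beta$.
3. If $k\ge12$, then $R<\big(\alpha_{\rm GW}+\frac1{25k}\big)^{-1}$.

*Proof.* Note that $\delta\ge-1$. Put $q=\cos^2\psi$ and $h=1-4q=\delta/(k-1)$, and let $\alpha_0=0.8845>1/\beta$. We have $1/R\ge p/\frac{1+r}2$, where
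$$\frac{1+r}2=1-q+\frac qk=\frac34+\frac{1+\delta}{4k}.$$
The function $2\psi/\pi=\frac2\pi\arccos\sqrt q$ is convex for $q\le1/2$. Its tangent at $q=1/4$ gives
$$\frac{2\psi}\pi\ge\frac23+\frac{h}{\pi\sqrt3}.\tag{5}$$
Also $\sqrt3\cot\psi=\sqrt{3(1-h)/(3+h)}$. Squaring shows that this is at least $1-h/2$ for $-1/2\le h\le0$, and at least $1-0.7h$ for $0\le h\le1/2$.

*The case $\delta\le0$.* To get $R<9/8$, it suffices that
$$\frac{\delta}{\pi\sqrt3\,(k-1)}+\frac1{2\sqrt3\,k'}\Big(1-\frac{\delta}{2(k-1)}\Big)>\frac{2(1+\delta)}{9k}.$$
Both sides are affine in $\delta$. At $\delta=0$ the inequality says $k/k'>4\sqrt3/9$, and at $\delta=-1$ it says $(k-\frac12)/k'>2/\pi$. Both hold for $k\ge3$.

*The case $0\le\delta\le2$ and $k\ge12$.* Here
$$p-\frac23\ \ge\ \frac{0.1837\,\delta(k+1)+0.2886\,(k-1-0.7\delta)}{k^2-1}\ \ge\ \frac{0.2886+0.1837\,\delta}{k}-\frac{0.33}{k^2}\ \ge\ \frac{0.2611+0.1837\,\delta}{k}.$$
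For $\delta\le1$ this exceeds $2(1+\delta)/(9k)$, which completes part 1. For $\delta\le2$ it gives $p-\alpha_0\frac{1+r}2\ge0.0032-0.035/k>0$, so $R<\beta$.

*The remaining cases.* If $q\le0.095$, then $r>0.81>\cos\frac\pi5$, and $R<\beta$ by (3). If $q\ge1/4$, then $\delta\le0$. Since $\beta<(\alpha_{\rm GW}+\frac1{25k})^{-1}$ for $k\ge12$, we may assume that $0.095\le q\le0.25$. On this interval the function
$$e(q)=\frac1{2k'}\sqrt{\frac q{1-q}}-\frac{\alpha_0q}{k}$$
is concave, and
$$e(0.095)\ge\frac{0.1619}{k'}-\frac{0.0841}k,\quad e(0.2)=\frac{0.25}{k'}-\frac{0.1769}k,\quad e(0.25)\ge\frac{0.2886}{k'}-\frac{0.2212}k .$$

For $3\le k\le11$, these three values exceed $0.006$, $0.005$ and $0$, respectively. Now
$$p-\alpha_0\frac{1+r}2=\Big(\frac{2\psi}\pi-\alpha_0(1-q)\Big)+e(q).$$
On $[0.095,0.2]$ the bracket is at least $-0.006(1-q)$, by the definition of $\alpha_{\rm GW}$. On $[0.2,0.25]$, inequality (5) bounds it below by an affine function that exceeds $-0.005$ at $0.2$ and is positive at $0.25$. On each interval we thus have a concave lower bound that is positive at both ends. This completes part 2.

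For $k\ge12$ we have $k/k'\ge12/13$. Hence $e(q)>0.04/k$ at $q=0.095$ and at $q=0.25$, and so in between. Part 3 follows from $p\ge\alpha_{\rm GW}\frac{1+r}2+e(q)$. ∎

## 4 The smallest eigenvalue

### 4.1 Two inequalities

Corollary 2 is strongest when $\delta$ is small, so we now bound $\delta$. The first lemma shows that the ratios $w_{i+1}/w_i$ tend to stay near $r$.

**Lemma 3.** Suppose that $G$ is triangle-free. For $1\le i\le d$, with the terms involving $b_d=0$ omitted,
$$c_i(w_{i-1}-rw_i)+b_i(w_{i+1}-rw_i)=a_i(1+r)w_i,\tag{6}$$
$$c_i(w_{i-1}-rw_i)^2+a_i(1+r)^2w_i^2+b_i(w_{i+1}-rw_i)^2\le1-w_2.\tag{7}$$
If $i<d$, then also
$$\min\{w_{i-1},w_{i+1}\}\le rw_i+\frac{1-r}{(k-1)w_i}.\tag{8}$$

*Proof.* Let $\partial(x,y)=i$. The $k$ vectors $v_z+rv_y$, for $z\sim y$, sum to zero and have Gram matrix $(1-w_2)(I-J/k)$, where $J$ is the all-ones matrix. So the numbers $X_z=(-1)^{i-1}\langle v_x,v_z+rv_y\rangle$ satisfy $\sum X_z=0$ and $\sum X_z^2\le1-w_2$. They equal $w_{i-1}-rw_i$, $-(1+r)w_i$ and $w_{i+1}-rw_i$, with multiplicities $c_i$, $a_i$ and $b_i$. This gives (6) and (7).

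Put $m=\min\{w_{i-1},w_{i+1}\}-rw_i$. Each $z$ satisfies $(X_z+(1+r)w_i)(X_z-m)\ge0$. Summing over $z$ gives $k(1+r)w_im\le1-w_2$, and (8) follows from (2). ∎

The second lemma treats all the shortest odd cycles through an edge at once, whereas [18] uses a single such cycle.

**Lemma 4.** Let $xy$ be an edge and let $W=\Gamma_t(x)\cap\Gamma_t(y)$. Then $|W|=k_ta_t/k$, and
$$\frac1{|W|^2}\sum_{z,z'\in W}\langle v_z,v_{z'}\rangle\ \ge\ \frac{2w_t^2}{1-r}.$$

*Proof.* The size of $W$ follows by double counting. The left side is $\|\bar v\|^2$, where $\bar v$ is the mean of the $v_z$ over $W$. We have $|\langle\bar v,v_x+v_y\rangle|=2w_t$ and $\|v_x+v_y\|^2=2(1-r)$. Now apply the Cauchy–Schwarz inequality. ∎

### 4.2 Odd girth five

**Theorem 5.** If $g=5$, then $\delta<2$, that is, $\lambda>-(k+3)/2$. If moreover $d\le3$ or $k\ge21$, then $\delta<1$.

*Proof.* Take $x,y,W$ as in Lemma 4, and let $z\in W$. The $c_2$ common neighbours of $y$ and $z$ lie in $\Gamma_2(x)$, so $a_2\ge c_2$. Hence $|W|=(k-1)a_2/c_2\ge k-1$.

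Assume that $\delta\ge1$, so that $r>1/2$. We first claim that
$$d\ge4\quad\text{and}\quad w_4>w_2.\tag{9}$$
Otherwise distinct vertices of $W$ have inner product at most $w_2$, and Lemma 4 gives
$$\frac{2w_2^2}{1-r}\le w_2+\frac{1-w_2}{k-1}.$$
By (2), this says $\delta(kr^2-1)\le k(1-r)^2=(kr^2-1)-\delta$. That is impossible, since $kr^2-1=(k-1)w_2>0$. This proves (9), and settles the case $d\le3$.

Now assume that $\delta\ge2$, or that $\delta\ge1$ and $k\ge21$. We derive three estimates that together contradict (9).

First, $r<2/3$. Suppose that $r\ge2/3$. If $k\ge9$, then $w_2=r^2-\frac{1-r^2}{k-1}\ge\frac38$. If $k\le8$, then $\delta\ge2$ gives $w_2\ge\frac{k^2+2k+9}{4k(k-1)}\ge\frac38$. As in [18, Lemma 2.3], the Gram matrix of a pentagon has the eigenvalue
$$1-\frac{\sqrt5-1}2\,r-\frac{\sqrt5+1}2\,w_2 .$$
This is negative when $r\ge2/3$ and $w_2\ge3/8$, a contradiction.

Second,
$$\kappa:=\frac{1-r}{(k-1)w_2^2}=\frac{8k(k-1)(k-1-\delta)}{\big((k+1+\delta)^2-4k\big)^2}<\frac13 .$$
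Indeed, the expression decreases in $\delta$. At $\delta=2$ the inequality is equivalent to $k^2(k-10)^2+18(k-1)^2+63>0$. At $\delta=1$ it is equivalent to $k^2(k-4)(k-20)-48k+16>0$, which holds for $k\ge21$.

Third, $w_3>rw_2$. By (6), the inequality $a_2\ge c_2$, and (2),
$$b_2(w_3-rw_2)\ \ge\ c_2\big((1+2r)w_2-r\big)=\frac{c_2(1+r)}2\Big(\frac{(1+2r)\delta}{k-1}-\frac{1+\delta}k\Big)>0 .$$

Inequality (8) with $i=2$ now gives $\min\{r,w_3\}\le(r+\kappa)w_2<w_2<r$. Hence $s=w_3/w_2$ lies in $(r,1)$. By concavity, and because $1/2<r<2/3$,
$$s(1-rs)\ge\min\{r(1-r^2),\,1-r\}\ge\tfrac13>\kappa .$$
So (8) with $i=3$ gives $\min\{w_2,w_4\}\le(rs+\kappa/s)w_2<w_2$, contradicting (9). ∎

The Hermitian forms graphs over $\mathbb F_4$ have $g=5$, $k=(4^d-1)/3$ and $\lambda=-(k+1)/2$ for every $d\ge2$ [5, Section 9.5]. So the coefficient $1/2$ of $k$ in Theorem 5 is optimal.

### 4.3 Larger odd girth

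**Theorem 6.** Every non-bipartite distance-regular graph with valency $k$ and odd girth $g$ satisfies $\lambda\ge-k/2-2^{8g}$.

*Proof.* We may assume that $r>1/2$ and $k>2^{8g}$, and by Theorem 5 that $g\ge7$. Along a $g$-cycle $x_0,\dots,x_g=x_0$, the vectors $(-1)^jv_{x_j}$ pass from $v_{x_0}$ to $-v_{x_0}$ in $g$ steps of length $\sqrt{2(1-r)}$. Hence $1-r\ge2/g^2$. Put $K=8^g$ and $\varepsilon=6K/k$, and note that $\varepsilon\le1/g^2$.

We claim that for $1\le i\le2t$,
$$i\le d,\qquad |w_i/w_{i-1}-r|\le\varepsilon,\qquad a_i+c_i\le K.\tag{10}$$
The first two statements hold for $i=1$. Suppose that they hold up to $i$. The ratios so far lie in $[\frac12-\varepsilon,1]$, so
$$3w_i\ge w_{i-1}\ge w_i\ge2^{-i}(1-2i\varepsilon)\ge2^{-g}.$$
Both $w_{i-1}-rw_i$ and $(1+r)w_i$ are therefore at least $(1-r)2^{-g}$. Since $1-w_2\le4(1-r)$, inequality (7) gives
$$a_i+c_i\le\frac{4\cdot4^g}{1-r}\le2g^24^g\le K.$$
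Thus $b_i\ge k/2$, and in particular $i<d$. By (6), $b_i|w_{i+1}-rw_i|\le3Kw_i$, which is the ratio bound for $i+1$. This proves (10).

Take $x,y,W$ as in Lemma 4, and fix $z\in W$. Choose a path $x=x_0,\dots,x_t$ by taking $x_{j+1}$ uniformly among the $b_j$ neighbours of $x_j$ in $\Gamma_{j+1}(x)$. Then $x_t$ is uniform on $\Gamma_t(x)$.

Call a step *bad* if it does not increase the distance from $z$. By (10), each step is bad with conditional probability at most $2K/k$. If $\partial(z,x_t)\le2t-3$, then at least two steps are bad, and this has probability at most $2t^2K^2/k^2$.

Since $|W|\ge k_t/k$, the fraction of $z'\in W$ with $\partial(z,z')\le2t-3$ is at most $2t^2K^2/k$. Every other $z'\in W$ has $\langle v_z,v_{z'}\rangle\le w_{2t-2}$, because $w_{2t}\le w_{2t-2}$. Lemma 4 gives
$$\frac{2w_t^2}{1-r}\le w_{2t-2}+\frac{2t^2K^2}k .$$
By (10),
$$\frac{w_t^2}{w_{2t-2}}\ge\frac{(r-\varepsilon)^{2t}}{(r+\varepsilon)^{2t-2}}\ge r^2(1-2\varepsilon)^{4t-2}\ge r^2-4g\varepsilon .$$
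Using $w_{2t-2}\ge2^{-g}$ and $1-r\le1/2$, we obtain
$$(2r-1)(1+r)=2r^2-(1-r)\le\frac{48gK+2^gt^2K^2}{k}\le\frac{2\cdot2^{8g}}k .$$
Hence $r\le\frac12+2^{8g}/k$. ∎

When $c_2\ge3$, the dependence on $g$ disappears. The case $c_2\ge5$ below is the analogue of an inequality for bipartite graphs in [7].

**Theorem 7.** If $g\ge7$, $c_2\ge3$ and $k\ge12$, then $\lambda>-k/2$.

*Proof.* Fix an edge $xy$, and let $X=\Gamma_1(x)\setminus\{y\}$ and $Y=\Gamma_1(y)\setminus\{x\}$. Every distance between $X$ and $Y$ is $1$ or $3$. Let $B$ be the matrix of adjacencies between them. It has order $n=k-1$, and its row and column sums equal $s=c_2-1$.

Let $\sigma$ be the largest singular value of $B$ on $\mathbb 1^\perp$. Choose unit vectors $\xi,\zeta\perp\mathbb 1$ with $\xi^TB\zeta=\sigma$. Then
$$0\le\Big\|\sum_{z\in X}\xi_zv_z+\sum_{z\in Y}\zeta_zv_z\Big\|^2=2(1-w_2)-2(r-w_3)\sigma .$$
Since $a_2=0$, equation (6) gives $r-w_3=rk(1-w_2)/(k-c_2)$. Thus $\sigma rk\le k-c_2$, and it suffices to show that $\sigma>2(k-c_2)/k$.

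The squares of the $n-1$ singular values on $\mathbb 1^\perp$ sum to $s(n-s)$. There are three cases.

- If $s\ge4$, then $\sigma^2\ge4(k-c_2)/(k-2)>4(k-c_2)^2/k^2$.
- If $s=3$, then $\operatorname{tr}\big((BB^T)^2\big)\ge15n$. So $\sigma^2\ge\frac{15n-81}{3n-9}=5-\frac{12}{k-4}>4(1-\frac4k)^2$.
- If $s=2$, then $B$ describes a disjoint union of cycles on $2n$ vertices. So $\sigma\ge2\cos\frac\pi n>2(1-\frac3k)$. ∎

## 5 The optimal constants

### 5.1 Distance-regular graphs

We first record the cases that hyperplane rounding decides.

**Lemma 8.** If $r<1/2$, then $R<9/8$. If $r=1/2$ and $G$ has a triangle, then $R=9/8$. If $k=2$, then $R\le\beta$, with equality exactly for the pentagon.

*Proof.* A cut misses at least one edge of each odd cycle, so $\operatorname{fcc}(G)\ge g/(g-1)$. Hence (3) is an equality whenever $r=\cos(\pi/g)$, which is the case for odd cycles. All three statements now follow from the properties of $H$. ∎

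We can now prove the main result.

**Theorem 9.** Let $G$ be a non-bipartite distance-regular graph with valency $k$, diameter $d$ and odd girth $g$.

**(a)** We always have $R(G)\le\frac98+2^{8g}/k$. Moreover,
$$R(G)\le\beta\ \text{ if }k\le11,\qquad\qquad R(G)<\Big(\alpha_{\rm GW}+\frac1{25k}\Big)^{-1}\ \text{ if }k\ge12 .$$

**(b)** Suppose that $g\le5$, or $c_2\ge3$, or $d\le3$, or $G$ is $Q$-polynomial. Then
$$\operatorname{fcc}(G)\le\frac{25+5\sqrt5}{32}\cdot\frac{2k}{k-\lambda},$$
with equality if and only if $G$ is the pentagon.

**(c)** Suppose that $G$ is as in (b) with $k\ge21$, or that $G$ is strongly regular and is not the pentagon. Then
$$\operatorname{fcc}(G)\le\frac98\cdot\frac{2k}{k-\lambda},$$
with equality if and only if $G$ has a triangle and $\lambda=-k/2$.

*Proof.* A triangle forces $r\le1/2$. By Lemma 8, we may therefore assume that $G$ is triangle-free, $k\ge3$ and $r\ge1/2$. We must then prove (a), and prove (b) and (c) with strict inequalities.

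Since $\arccos(-r)\ge2\pi/3$, the bound (3) gives $R\le\frac34(1+r)$. Theorem 6 then gives the first bound of (a). The other two bounds are parts 2 and 3 of Corollary 2. Part 2 also gives (b) when $k\le11$.

Suppose that $k\ge12$ and $g=5$. By Theorem 5 we have $\delta<2$, and $\delta<1$ if $k\ge21$. Corollary 2 gives $R<\beta$ and $R<9/8$, respectively.

Suppose that $k\ge12$ and $g\ge7$, so that $d\ge3$. Theorem 7 excludes $c_2\ge3$, and (A) excludes $d=3$. So $G$ is $Q$-polynomial with $d\ge4$, and (B) gives $r\ge1-2/k$. This exceeds $\cos\frac\pi5$, and it exceeds $0.9$ if $k\ge21$. Both bounds follow from (3).

Finally, suppose that $G$ is strongly regular, so that $g=5$. The only triangle-free conference graph is the pentagon, so $\lambda$ is an integer. Hence so is $\delta$. Theorem 5 gives $\delta\le0$, and Corollary 2 gives $R<9/8$. ∎

Equality in (c) holds, for example, for the Hamming graphs $H(d,3)$ and the complete tripartite graphs $K_{n,n,n}$.

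There are finitely many distance-regular graphs of each valency $k\ge3$ [2]. So by (a), for each $g$ and each $\varepsilon>0$, only finitely many distance-regular graphs of odd girth $g$ have $R>9/8+\varepsilon$.

The bounds transfer to MAXCUT. From (1) and $|E|\le\operatorname{mc}(G)\operatorname{fcc}(G)$ we get
$$\eta(G)\le R(G)\operatorname{mc}(G)\qquad\text{and}\qquad\operatorname{mc}(G)\operatorname{fcc}(G)\le R(G)\,|E| .$$
In particular, the Delorme–Poljak bound $\eta\le\beta\operatorname{mc}$ holds for all graphs in (b).

### 5.2 Arc-transitive graphs

The bound (3) also holds for arc-transitive graphs, because their eigenprojections are constant on the diagonal and on the edges. These graphs are relations of homogeneous coherent configurations, so they fall under [1, Theorem 3]. For them no better constant is possible.

The first half of the proof below follows Feige and Schechtman [10]. The passage to an orbit of the symmetric group is in the spirit of Matoušek and Rödl [15].

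**Theorem 10.** The supremum of $R(G)$ over arc-transitive graphs is $1/\alpha_{\rm GW}$.

*Proof.* Choose $\rho\in(-1,0)$ with $p_0:=\arccos(\rho)/\pi=\alpha_{\rm GW}(1-\rho)/2$. Let $X,Y$ be $\rho$-correlated standard Gaussian vectors in $\mathbb R^m$. By Borell's theorem [4], in the form used in [13], any measurable set separates $X$ from $Y$ with probability at most $p_0$. Fix a small $\varepsilon$ with $1/\varepsilon\in\mathbb N$, and put $C=\varepsilon^{-2}$ and $\Delta=(4C+4)/\varepsilon$.

Divide the unit sphere into $n$ cells of equal measure, and choose a point $u_i$ in each. Let $i,j$ be the cells containing $X/\|X\|$ and $Y/\|Y\|$. If $m$ is large and the cells have small diameter, then
$$|\langle u_i,u_j\rangle-\rho|\le\varepsilon/\Delta\tag{11}$$
with probability at least $1-\varepsilon$.

Draw $Cn$ independent such pairs as the edges of a multigraph. By Hoeffding's inequality, the probability that some cut has more than $(p_0+\varepsilon)Cn$ edges is at most $2^ne^{-2n}<1/2$. Delete the edges that violate (11) or have an end of degree above $\Delta$. Each end of a given edge has expected degree at most $2C+2$, so an edge is deleted with probability at most $2\varepsilon$. Hence, with probability at least $1/2$, at most $4\varepsilon Cn$ edges are deleted.

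We thus obtain a simple graph $F$ with no isolated vertices and maximum degree at most $\Delta$, whose edges satisfy (11), and with
$$\operatorname{fcc}(F)\ge\frac{1-4\varepsilon}{p_0+\varepsilon}.$$
Change the Gram matrix of the $u_i$ to equal $\rho$ on the edges of $F$. This perturbation has norm at most $\varepsilon$. Adding $\varepsilon I$ and rescaling gives the covariance matrix of standard Gaussians $Z_i$ with correlation $\rho/(1+\varepsilon)<\rho+\varepsilon$ on every edge.

Round all the $Z_i$ in the same way to a finite set $\Sigma\subset\mathbb R$. All arcs of $F$ then have the same pair distribution $\nu$ on $\Sigma^2$, which is symmetric. If the rounding is fine enough, then
$$\sum_{a,b}ab\,\nu(a,b)<(\rho+\varepsilon)\sum_{a,b}a^2\nu(a,b).\tag{12}$$
The distributions on $\Sigma^{V(F)}$ in which all arcs have the same pair distribution form a rational polytope. So we may move to a rational point of it while keeping (12). Listing its atoms with multiplicity assigns to each vertex of $F$ a word in $\Sigma^N$, for some $N$.

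Let the vertices of $G$ be all words in $\Sigma^N$ whose letter frequencies form the marginal of $\nu$. Join two words when their joint letter frequencies are $\nu$. By (12) there are no loops. Permutations of the coordinates act transitively on the vertices and on the arcs. The graph $F$ maps homomorphically to $G$, so $\operatorname{fcc}(G)\ge\operatorname{fcc}(F)$.

Let $M$ be the Gram matrix of the normalized words, and $A$ the adjacency matrix of $G$. Then $\lambda|V|\le\langle A,M\rangle<(\rho+\varepsilon)k|V|$. Therefore
$$R(G)\ge\frac{(1-4\varepsilon)(1-\rho-\varepsilon)}{2(p_0+\varepsilon)},$$
which tends to $1/\alpha_{\rm GW}$ as $\varepsilon\to0$. ∎

## 6 Conclusion

We have lowered the constant in (1) for every distance-regular graph, and found its exact value in four large classes. Two questions remain open.

First, we have not shown that the pentagon is extremal among all distance-regular graphs. By Theorem 9, a graph with $R>\beta$ would not be $Q$-polynomial, and would have $c_2\le2$, $d\ge4$, $g\ge7$ and $12\le k<2^{8g+8}$.

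Second, for arbitrary symmetric association schemes we know only that the best constant lies in $[\beta,1/\alpha_{\rm GW}]$. Theorem 10 does not decide this, since its configurations need not be commutative. The bound $9/8$ for large valency does not extend to that setting. The Cartesian powers of the pentagon are relations of symmetric schemes, and they have $g=5$, unbounded valency and $R=\beta$.
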